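\documentclass{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lip}{\mathrm{Lip}_1}

\title{Identifying Counterfactual Distributions via Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu} shows that, in a latent factor model, a mixture of donor distributions recovers the counterfactual distribution of a treated unit. The proof passes through a scaled isometry of Wasserstein spaces. We obtain the theorem from a single identity, the linearity of an integral in its measure. No metric, isometry or moment condition is needed. We also prove the companion theorem, that the entropy-penalized weights are uniquely identified, in one paragraph and without affine independence of the donors. Almost sure consistency follows. The asymptotic normality theorem of the same paper fails under its stated assumptions, as an example on four points shows.
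\end{abstract}

\section{Introduction}

The Synthetic Control Method of \citet{ag} and \citet{adh} estimates what would have happened to a treated unit by a weighted average of untreated donors. Many policy questions concern an entire distribution of outcomes, and \citet{gunsilius} extended the method to that setting by averaging quantile functions. \citet{liu} works instead with mixtures of the donor distributions, choosing the weights to minimize a Wasserstein-1 distance plus an entropy penalty.

The main theoretical result of \citet{liu} is the identification of this synthetic control. It consists of two statements, each numbered Theorem~1 there. \emph{Counterfactual Recovery} (Section~3.3 of that paper) says that weights which match the treated unit's pre-treatment and latent distributions also reproduce its counterfactual distribution. \emph{Global Identification} (Section~5.1) says that the penalized objective is strictly convex and has a unique minimizer. The first assumes that outcomes depend on latent factors through scaled Wasserstein isometries, and the second that the donors are affinely independent.

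We prove both statements with these assumptions removed. The intuition for the first is a sampling experiment. Suppose that drawing an individual from the treated unit amounts to choosing a donor at random and drawing an individual from that donor. If the same mechanism turns characteristics into outcomes in every unit, the two draws have the same outcome distribution. Distances play no part. For the second statement, the transport cost is a supremum of linear functions of the weights, and the rest is a property of the scalar function $x\log x$.

The tools are classical and the original proofs are not long. Our contribution is to remove the steps and hypotheses that are not needed, while justifying the ones that are. We also locate the two assumptions' actual roles. Isometry, through injectivity alone, lets an observed match replace the latent one. Affine independence makes the penalized minimizer equal to the true mixing weights when those are positive and the penalty is small.

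Section~2 discusses earlier work. Section~3 treats counterfactual recovery, Section~4 treats the weights and their large-sample behavior, and Section~5 concludes. The proofs are in the Appendix and use no result of \citet{liu}.

\section{Literature Review}

Distance-preserving maps enter the theory of distributional synthetic controls in \citet{gunsilius}. There the synthetic unit is a Wasserstein barycenter, an object defined by a metric, so a metric hypothesis is natural. A variant that fits mixtures of distribution functions in the Wasserstein-1 distance appears in the same work and in \citet{disco}. \citet{liu} combines mixtures with an isometry hypothesis. We know of no later proof of the theorems in that paper.

The closest precedent for our argument is \citet{shi}. They observe that when individuals in all units share one causal mechanism, the linear structure of synthetic controls comes from the linearity of expectation. \citet{nazaret} develop this for mean outcomes with general latent distributions, and \citet[Section~8.1]{kato} use it to motivate mixture models for outcome distributions. The idea behind our Theorem~\ref{thm:recovery} is theirs. We apply it to indicators of events in Liu's model.

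Entropy penalties on balancing weights go back at least to \citet{hainmueller}, and obtaining uniqueness from a strictly convex penalty is standard. So is the view of the Wasserstein-1 distance as a norm, due to Kantorovich and Rubinstein. Proposition~\ref{prop:exact} is an instance of exact regularization \citep{mm,ft}. Our two examples also draw on known phenomena. The first is a restriction of the flip isometry of \citet[Definition~2.2]{gtv}. The second transfers to the weights the non-Gaussian behavior of empirical transport costs with several optimal potentials \citep{sm}.

\section{The Econometric Framework}

\subsection{Setup and Notation}

There are $J+1$ units and $T$ periods. Unit $1$ is treated after period $T_0$, where $1\le T_0<T$, and units $2,\dots,J+1$ are the donors. Sums over $j$ always run over the donors. Let $P_{it}$ be the outcome distribution of unit $i$ in period $t$, a probability measure on a measurable space $\X$, and let $P_{it}^N$ be the distribution without treatment. The two agree unless $i=1$ and $t>T_0$. Weights lie in the simplex
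\[
\Delta=\Big\{\lambda\in\mathbb{R}^J:\ \lambda_j\ge 0,\ \sum_j\lambda_j=1\Big\}.
\]
When the underlying space has a metric, we define the Wasserstein-1 distance by the formula that \citet[equation~(4)]{liu} uses,
\begin{equation}\label{eq:w1}
W_1(P,P')=\sup_{f\in\Lip}\int f\,d(P'-P),
\end{equation}
where $\Lip$ is the set of 1-Lipschitz real functions.

\subsection{Structural Identification}

\begin{assumption}[Latent Factor Generation]\label{as:latent}
Each unit $i$ has a distribution $\mu_i$ on a latent space $\Z$, constant over time, and $P_{it}^N=\T_t(\mu_i)$. Here
\[
\T_t(\mu)(B)=\int K_t(z,B)\,\mu(dz)
\]
for a Markov kernel $K_t$ from $\Z$ to $\X$ that is common to all units.
\end{assumption}

In \citet[Assumption~1 and Appendix~A.1]{liu}, $\T_t$ is a push-forward by a transport map. This is the case $K_t(z,B)=\mathbf{1}\{h_t(z)\in B\}$ with $h_t:\Z\to\X$ measurable. A general kernel also allows idiosyncratic noise.

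\begin{assumption}[Scaled Isometry]\label{as:iso}
For each $t$ there is $\kappa_t>0$ such that $W_1(\T_t\nu,\T_t\nu')=\kappa_tW_1(\nu,\nu')$ for all latent distributions $\nu,\nu'$.
\end{assumption}

Liu's recovery theorem assumes both of these, together with two conditions on $\lambda\in\Delta$:
\begin{enumerate}
\item[(M)] \emph{Observable matching:} $\sum_j\lambda_jP_{jt}=P_{1t}$ for all $t\le T_0$.
\item[(L)] \emph{Latent convexity:} $\sum_j\lambda_j\mu_j=\mu_1$.
\end{enumerate}
Its conclusion is \eqref{eq:recovery} below for $t>T_0$. It is therefore contained in part~(a) of the following theorem.

\begin{theorem}[Counterfactual Recovery]\label{thm:recovery}
Let Assumption~\ref{as:latent} hold and let $\lambda\in\Delta$.
\begin{enumerate}
\item[(a)] If \textup{(L)} holds, then
\begin{equation}\label{eq:recovery}
\sum_j\lambda_jP_{jt}=P_{1t}^N\qquad\text{for every }t.
\end{equation}
\item[(b)] If $\T_s$ is injective for some $s\le T_0$, as it is under Assumption~\ref{as:iso}, then matching in period $s$ alone implies \textup{(L)}, and hence \eqref{eq:recovery}.
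\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A.1.
\end{proof}

The original proof starts from the $W_1$ distance between the two sides of \eqref{eq:recovery}. It asserts that $\T_t$ commutes with mixtures, moves the distance to the latent space by Assumption~\ref{as:iso}, evaluates it by (L), and deduces equality from zero distance. Ours verifies the commutation in one line and then substitutes (L).

\begin{remark}[The Meaning of a Transport Map]
Our proof applies to any $\T_t$ that commutes with mixtures, so it covers every case that the original argument covers. If $\T_t$ were allowed to be an arbitrary map of measures satisfying Assumption~\ref{as:iso}, the theorem would be false. Take $\Z=\{0,1\}\subset\X=[0,1]$, $T_0=1$, $T=2$, and
\[
\T_1(\nu)=\nu,\qquad \T_2(\nu)=\delta_{\nu(\{0\})}.
\]
Both maps preserve $W_1(\nu,\nu')=|\nu(\{0\})-\nu'(\{0\})|$. For $\mu_2=\delta_0$, $\mu_3=\delta_1$ and $\mu_1=\frac12(\delta_0+\delta_1)$, equal weights satisfy (M) and (L). In period~2, however, the synthetic control is $\frac12(\delta_0+\delta_1)$ and the counterfactual is $\delta_{1/2}$.
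\end{remark}

\section{Mathematical Properties}

\subsection{Setup and Identification}

Fix a pre-treatment period and drop its index. Let $(\X,d)$ be a complete separable metric space, and let $P_1,\dots,P_{J+1}$ be Borel probability measures with finite first moments. Write $P_\lambda=\sum_j\lambda_jP_j$. For $\eta>0$, and with $0\log0=0$, the objective is
\[
Q_\eta(\lambda)=W_1(P_\lambda,P_1)+\eta\sum_j\lambda_j\log\lambda_j,\qquad\lambda\in\Delta.
\]

\begin{theorem}[Global Identification]\label{thm:id}
The function $Q_\eta$ is continuous and strictly convex on $\Delta$, and it has exactly one minimizer $\lambda^*$.
\end{theorem}

\begin{proof}
See Appendix A.2.
\end{proof}

As in the original proof, we add a convex function to a strictly convex one. That proof uses the Hessian matrix of the penalty, which exists only in the relative interior of $\Delta$, and it leaves continuity implicit. Working one coordinate at a time avoids the matrix and covers the boundary. The original statement also imposes the following condition, which Theorem~\ref{thm:id} does not need.

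\begin{assumption}[Affine Independence]\label{as:affine}
If $\sum_jv_jP_j=0$ and $\sum_jv_j=0$, then $v=0$.
\end{assumption}

This condition bears on a different question, namely whether the minimizer in Theorem~\ref{thm:id} is the weight vector that Theorem~\ref{thm:recovery} requires.

\begin{proposition}[Exact Weights]\label{prop:exact}
Let Assumption~\ref{as:affine} hold, and suppose $P_1=P_{\lambda^\circ}$ for some $\lambda^\circ\in\Delta$ with all coordinates positive. Then $\lambda^*=\lambda^\circ$ for all sufficiently small $\eta>0$.
\end{proposition}

\begin{proof}
See Appendix B.1.
\end{proof}

\subsection{Consistency}

Let $\hat P_i$ be the empirical measure of the first $N$ terms of an i.i.d.\ sequence with law $P_i$. Let $\hat Q_N$ be the objective formed from these measures. By Theorem~\ref{thm:id} it has a unique minimizer $\hat\lambda_N$. The next result contains Theorem~2 of \citet{liu}, which assumes affine independence and concludes convergence in probability.

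\begin{theorem}[Consistency]\label{thm:cons}
For every $\eta>0$, $\hat\lambda_N\to\lambda^*$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
See Appendix B.2.
\end{proof}

\subsection{Asymptotic Normality}

Theorem~3 of \citet{liu} states that $\sqrt N(\hat\lambda_N-\lambda^*)$ has a normal limit. Its hypotheses are Assumptions~3--7 there: affine independence; finite first moments; a twice continuously differentiable $Q_\eta$ near $\lambda^*$, with positive definite Hessian; a class $\mathcal F_N$ of networks that approximates the optimal potentials in \eqref{eq:w1} uniformly to within $o(N^{-1/2})$; and bounds on the bracketing entropy integral of $\mathcal F_N$. These hypotheses are not sufficient.

\begin{proposition}[Failure of Normality]\label{prop:normal}
Let $\X=\{x_0,x_1,x_2,x_3\}\subset\mathbb{R}^3$ be the vertex set of a regular tetrahedron with unit edges. Let $J=2$ and $P_i=\frac12(\delta_{x_0}+\delta_{x_i})$ for $i=1,2,3$, and let the three samples be independent. For every $\eta>0$ the hypotheses just listed hold, but $\sqrt N(\hat\lambda_N-\lambda^*)$ does not converge to any normal law, degenerate or not.
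\end{proposition}

\begin{proof}
See Appendix B.3.
\end{proof}

\begin{remark}[Scope of the Example]
The argument in \citet[Appendix~C.3]{liu} differentiates $\hat Q_N$ twice, although only $Q_\eta$ is assumed smooth. In our example the optimal potential is not unique, even up to constants, and none of the listed assumptions excludes this. We make no claim about normality under stronger hypotheses.
\end{remark}

\section{Conclusion}

A mixture of donors recovers the counterfactual distribution because a common outcome mechanism preserves mixtures. The Wasserstein distance is needed only to choose the weights, and their uniqueness and consistency require nothing beyond finite first moments and a positive penalty. Gaussian inference on the weights needs further assumptions.

\section*{Appendix A: Mathematical Proofs}

\subsection*{A.1 Proof of Theorem \ref{thm:recovery} (Counterfactual Recovery)}

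\begin{proof}
For every period $t$ and measurable set $B\subset\X$,
\[
\sum_j\lambda_jP_{jt}(B)=\sum_j\lambda_j\int K_t(z,B)\,\mu_j(dz)=\T_t\Big(\sum_j\lambda_j\mu_j\Big)(B).
\]
Under (L) the right side is $\T_t(\mu_1)(B)=P_{1t}^N(B)$. This proves (a).

By the same identity, matching in period $s$ says that $\T_s(\sum_j\lambda_j\mu_j)=\T_s(\mu_1)$, and injectivity gives (L). This proves (b).
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{thm:id} (Global Identification)}

\begin{proof}
Since the weights sum to one, \eqref{eq:w1} gives $W_1(P_\lambda,P_1)=\rho(\lambda)$, where
\[
\rho(v)=\sup_{f\in\Lip}\sum_jv_j\int f\,d(P_1-P_j),\qquad v\in\mathbb{R}^J.
\]
This is a supremum of linear forms whose $j$th coefficients are at most $W_1(P_j,P_1)<\infty$ in absolute value, so it is convex and Lipschitz. The function $x\log x$ is continuous and strictly convex on $[0,1]$, and distinct weight vectors differ in some coordinate. Hence $Q_\eta$ is continuous and strictly convex on the compact convex set $\Delta$, and it attains its minimum at exactly one point.
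\end{proof}

\section*{Appendix B: Additional Mathematical Proofs}

\subsection*{B.1 Proof of Proposition \ref{prop:exact} (Exact Weights)}

\begin{proof}
The function $\rho$ of Appendix A.2 is a seminorm, because $\Lip=-\Lip$. Suppose $\sum_jv_j=0$ and $\rho(v)=0$. Then the finite signed measure $\sum_jv_jP_j$ integrates every bounded Lipschitz function to zero, so it vanishes, and Assumption~\ref{as:affine} gives $v=0$. Thus $\rho$ is a norm on the subspace $\sum_jv_j=0$. On that subspace $\rho(v)\ge c|v|$ for some $c>0$, where $|\cdot|$ is the Euclidean norm.

Since $P_1=P_{\lambda^\circ}$, we have $W_1(P_\lambda,P_1)=\rho(\lambda-\lambda^\circ)$. Put $\ell_j=1+\log\lambda_j^\circ$. Bounding $x\log x$ below by its tangent line at each $\lambda_j^\circ$ gives
\[
Q_\eta(\lambda)-Q_\eta(\lambda^\circ)\ge\rho(\lambda-\lambda^\circ)+\eta\,\ell\cdot(\lambda-\lambda^\circ)\ge(c-\eta|\ell|)\,|\lambda-\lambda^\circ|.
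\]
So $\lambda^*=\lambda^\circ$ whenever $\eta|\ell|<c$.
\end{proof}

\subsection*{B.2 Proof of Theorem \ref{thm:cons} (Consistency)}

\begin{proof}
\textbf{Step 1: Comparison of the Objectives.}
Let $\varepsilon_N=\max_iW_1(\hat P_i,P_i)$. For $f\in\Lip$, replacing each $P_i$ by $\hat P_i$ changes $\int f\,d(P_1-P_\lambda)$ by at most $2\varepsilon_N$. Hence $|\hat Q_N-Q_\eta|\le2\varepsilon_N$ on $\Delta$, and
\[
Q_\eta(\hat\lambda_N)\le Q_\eta(\lambda^*)+4\varepsilon_N.
\]
If $\varepsilon_N\to0$, then by Theorem~\ref{thm:id} every limit point of $\hat\lambda_N$ in the compact set $\Delta$ equals $\lambda^*$.

\textbf{Step 2: Convergence of the Samples.}
It is classical that $\varepsilon_N\to0$ almost surely. We include the usual argument. Let $a_1,a_2,\dots$ be dense in $\X$. Let $q_m(x)$ be the point nearest to $x$ among $a_1,\dots,a_m$, with ties broken by index, and put $r_m(x)=d(x,q_m(x))$. In \eqref{eq:w1} we may assume $f(a_1)=0$. Comparing $f$ with $f\circ q_m$ gives
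\[
W_1(\hat P_i,P_i)\le\int r_m\,d(\hat P_i+P_i)+\sum_{k=1}^md(a_k,a_1)\,\big|(\hat P_i-P_i)(\{q_m=a_k\})\big|.
\]
By the strong law of large numbers, the right side tends almost surely to $2\int r_m\,dP_i$. This tends to zero as $m\to\infty$ by dominated convergence, since $r_m\to0$ and $r_m\le d(\cdot,a_1)$.
\end{proof}

\subsection*{B.3 Proof of Proposition \ref{prop:normal} (Failure of Normality)}

\begin{proof}
\textbf{Step 1: The Objective.}
All nonzero distances equal one, so up to an additive constant $\Lip$ consists of the functions with values in $[0,1]$. Hence $W_1(P,P')=\sum_x(P'(x)-P(x))^+$. Let $p_i=\hat P_i(\{x_i\})$. Then
\[
\hat Q_N(\lambda)=\max\{p_1,\ \lambda_2p_2+\lambda_3p_3\}+\eta\sum_j\lambda_j\log\lambda_j.
\]
The variables $Np_i$ are independent and binomial with parameters $N$ and $\frac12$.

\textbf{Step 2: The Hypotheses.}
The two donors are distinct, hence affinely independent, and all moments are finite. Setting each $p_i=\frac12$ gives $Q_\eta(\lambda)=\frac12+\eta\sum_j\lambda_j\log\lambda_j$. This is smooth near $\lambda^*=(\frac12,\frac12)$, with Hessian $2\eta I$ there.

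Let $\mathcal F_N=\{f\in\Lip:f(x_0)=0\}$ for every $N$. Every function on the four vertices extends to an affine function on $\mathbb{R}^3$, so a network of fixed size computes it. The class contains every potential normalized at $x_0$, so the approximation error is zero, and the network estimator equals $\hat\lambda_N$. The class is a bounded set in a three-dimensional space. Its bracketing numbers are therefore $O(\epsilon^{-3})$, and its entropy integral is finite and independent of $N$.

\textbf{Step 3: An Atom at Zero.}
If $p_1\ge(p_2+p_3)/2$, then $\lambda^*$ minimizes both terms of $\hat Q_N$, so $\hat\lambda_N=\lambda^*$. This event has probability at least $\frac12$, by the symmetry that replaces every $p_i$ with $1-p_i$. By the portmanteau theorem, any weak limit of $\sqrt N(\hat\lambda_N-\lambda^*)$ gives mass at least $\frac12$ to $\{0\}$. The only normal law with this property is the point mass at zero.

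\textbf{Step 4: Mass Away from Zero.}
Consider the event $p_1\le p_2\le p_3-N^{-1/2}$. By the central limit theorem its probability tends to $\mathbb{P}(G_1\le G_2\le G_3-1)>0$, where the $G_i$ are independent $\mathcal N(0,\frac14)$ variables. On this event the maximum in $\hat Q_N$ equals $\lambda_2p_2+\lambda_3p_3$ throughout $\Delta$. The first-order condition gives $\hat\lambda_{N,2}/\hat\lambda_{N,3}=e^{(p_3-p_2)/\eta}$, so
\[
\sqrt N\Big(\hat\lambda_{N,2}-\frac12\Big)=\frac{\sqrt N}{2}\tanh\frac{p_3-p_2}{2\eta}\ge\frac{\sqrt N}{2}\tanh\frac{1}{2\eta\sqrt N}.
\]
The last expression tends to $1/(4\eta)>0$. Thus $\sqrt N(\hat\lambda_N-\lambda^*)$ does not tend to zero in probability, which excludes the remaining normal limit.
\end{proof}

\end{document}
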